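\documentclass[12pt]{article}
\usepackage{amsmath, amsthm, amssymb, mathrsfs}
\usepackage{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\sI}{\mathscr{I}}
\newcommand{\sF}{\mathscr{F}}

\title{\bf A Rule of Signs for Generalized Shannon's Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized Shannon's entropy (GSE) of order $m$ is Shannon's entropy of the distribution proportional to $p_k^m$. For $m\ge2$ it is finite and estimable at the parametric rate under every distribution on a countable alphabet. This paper asks what the GSEs of finitely many orders reveal about the distribution. We prove a nonlinear analogue of Descartes' rule of signs: the number of orders at which two distributions have equal GSE is at most the number of sign changes in the differences of their successive probability ratios. The rule gives, for every distribution, the exact number of orders that identify it up to relabeling. In particular, any $K-1$ orders suffice on $K$ letters. It also gives the joint range of any number of GSEs on a finite alphabet, the best possible bounds on Shannon's entropy in terms of GSEs, and the rank of the asymptotic covariance matrix of the plug-in estimators. The rule fails if Shannon's entropy is replaced by any other R\'enyi entropy of finite positive order.
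\end{abstract}

\section{Introduction}

The entropy of \cite{shannon} is the standard summary of a distribution on an unordered alphabet, but on a countable alphabet it can be infinite. \cite{zhang2020} therefore introduced generalized Shannon's entropy (GSE). The GSE of order $m$ is the entropy of the common value of $m$ independent observations, given that they all coincide. \cite{zhangshi} studied the asymptotic normality of its plug-in estimator, one order at a time. They recommended order $2$ as a replacement for Shannon's entropy and remarked that higher orders might carry further information.

This raises the question of what that information is. Can one order be redundant given some others? How many orders determine the distribution? What do they imply about the entropy that they replace? We answer these questions exactly. The answers come from one bound on the number of orders at which two distributions can have the same GSE (Theorem \ref{thm-rule}).

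The corresponding questions for the power sums $F(m)=\sum_k p_k^m$, and hence for R\'enyi entropies, are well understood. Their joint range was described by \cite{ursell} and \cite{harremoes}, and \cite{acevedo} showed that it has the combinatorial structure of a cyclic polytope. These results use the fact that a power sum is additive over the letters, so that the classical rule of signs applies. GSE equals $\ln F(m)-mF'(m)/F(m)$. Thus $r$ GSEs are nonlinear functions of $2r$ sums, and in general they determine none of these sums. We find that the extremal distributions nevertheless have the same shapes as for $r$ power sums.

The closest earlier result that we know of concerns norms. Two distributions $\bp$ and $\bq$ have equal GSE of order $m$ exactly when $m$ is a critical point of $\|\bp\|_m/\|\bq\|_m$. \cite{mop} proved that this ratio is monotone in $m$ when $p_k/q_k$ is monotone in $k$, both vectors being sorted. This corresponds to the case of no sign change in Theorem \ref{thm-rule}. We have not found the general case in the literature.

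Several ideas in the proofs have precedents. The linear step divides a Chebyshev system by a positive combination of its members and differentiates, as in \cite{mazure}; see \cite{karp} and the references there for related results on ratios of series. The nonlinear step is in the spirit of the univalence theorem of \cite{gale}, but it must also handle multiple zeros, tied probabilities, and unequal or infinite supports. The passage from a count of zeros to sharp bounds follows the theory of principal representations \citep{karlin}.

Section 2 contains the definitions and the results. Section 3 works out examples, Section 4 discusses the consequences, and Section 5 gives the proofs.

\section{Main Results}

Entropies ignore the labels of the letters, so every distribution $\bp=\{p_k;k\ge1\}$ is listed with $p_1\ge p_2\ge\cdots$. Let $K(\bp)$ be its support size. For $2\le K\le\infty$, let $\sP_K$ be the set of such distributions with $K(\bp)\le K$. Orders are real numbers in $\sI_K$, where $\sI_K=(0,\infty)$ for finite $K$ and $\sI_\infty=(1,\infty)$. Four definitions are needed. The first is that of \cite{zhang2020}, with real orders allowed.

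\begin{Definition}[GSE]
For $\bp\in\sP_K$ and $m\in\sI_K$, put
$$
p_{m,k}=\frac{p_k^m}{\sum_{i\ge1}p_i^m},\qquad H_m(\bp)=-\sum_{k\ge1}p_{m,k}\ln p_{m,k}.
$$
Shannon's entropy $H(\bp)\in[0,\infty]$ is given by the same formula with $m=1$.
\end{Definition}

\begin{Definition}[Ratios and sign changes]
The ratios of $\bp$ are $\rho_k(\bp)=p_{k+1}/p_k\in[0,1]$, defined whenever $p_k>0$. For $\bp\ne\bq$, let $V(\bp,\bq)\le\infty$ be the number of sign changes, zeros being ignored, in the sequence
\begin{equation}\label{eq-diff}
\rho_k(\bp)-\rho_k(\bq),\qquad k\le\min\{K(\bp),K(\bq)\}.
\end{equation}
\end{Definition}

\begin{Definition}[Index]
Let $J(\bp)=\{k:p_k>p_{k+1}\}$. Its size $L(\bp)$ is the number of distinct positive probabilities. Split $J(\bp)$ into maximal runs of consecutive integers, and let $o_K(\bp)$ count the runs of odd length that contain neither $1$ nor $K$. The index of $\bp$ in $\sP_K$ is
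$$
\iota_K(\bp)=\min\{K-1,\ L(\bp)+o_K(\bp)\}.
$$
\end{Definition}

\begin{Definition}[Lower and upper forms]
Fix $r\ge1$. Consider cutting a finite vector into $r+1$ consecutive, possibly empty, groups, each consisting of equal entries. A finitely supported distribution has lower form if its positive entries can be cut so that the last, third last, fifth last, $\dots$ groups have at most one entry each. For finite $K$, a distribution $\bp\in\sP_K$ has upper form if $(p_1,\dots,p_K)$ can be cut so that the second last, fourth last, $\dots$ groups have at most one entry each.
\end{Definition}

\begin{Example}[The forms for $r=1$ and $r=2$]
For $r=1$, the lower form is $(a,\dots,a,b,0,\dots,0)$ and the upper form is $(a,b,\dots,b)$. For $r=2$, they are $(a,b,\dots,b,c,0,\dots,0)$ and $(a,\dots,a,b,c,\dots,c)$.
\end{Example}

The central result is the following.

\begin{Theorem}[Rule of signs]\label{thm-rule}
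Let $\bp\ne\bq$ belong to $\sP_K$, where $2\le K\le\infty$. The function
$$
D(m)=H_m(\bp)-H_m(\bq)
$$
has at most $V(\bp,\bq)$ zeros in $\sI_K$, counted with multiplicity. For all large $m$ it has the sign of the first nonzero term of \eqref{eq-diff}.

The bound is sharp: any finite list of $r\le K-2$ orders, repetitions allowed, is the list of zeros of $D$ for some pair with $V(\bp,\bq)=r$.
\end{Theorem}

Now fix distinct orders $m_1,\dots,m_r\in\sI_K$, and write
\begin{gather*}
\bH(\bp)=(H_{m_1}(\bp),\dots,H_{m_r}(\bp)),\qquad \omega(m)=\prod_{j=1}^r(m_j-m),\\
\sF_K(\bp)=\{\bq\in\sP_K:\bH(\bq)=\bH(\bp)\}.
\end{gather*}
Thus $\sF_K(\bp)$ consists of the distributions that these GSEs cannot tell from $\bp$.

\begin{Theorem}[Identification]\label{thm-id}
Let $\bp\in\sP_K$, where $2\le K\le\infty$. Then $\sF_K(\bp)=\{\bp\}$ if and only if $r\ge\iota_K(\bp)$.
\end{Theorem}

Only the number of orders matters. Any $K-1$ orders identify every member of $\sP_K$, and no $K-2$ orders do. A distribution with $L$ distinct positive probabilities is identified among all distributions by any $2L$ orders, however large its support. A distribution with infinite support is never identified by finitely many orders.

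\begin{Theorem}[Sharp bounds on a finite alphabet]\label{thm-finite}
Let $K<\infty$ and $\bp\in\sP_K$. The set $\sF_K(\bp)$ is connected. It contains exactly one distribution $\bp^-$ of lower form and exactly one distribution $\bp^+$ of upper form. For every order $m>0$ other than $m_1,\dots,m_r$,
$$
\{\omega(m)H_m(\bq):\bq\in\sF_K(\bp)\}=\left[\omega(m)H_m(\bp^-),\ \omega(m)H_m(\bp^+)\right],
$$
and the endpoints are attained only at $\bp^-$ and $\bp^+$, respectively.
\end{Theorem}

The same two distributions are therefore extremal at all the remaining orders, and they exchange roles each time $m$ passes some $m_j$.

\begin{Theorem}[Shannon's entropy on a countable alphabet]\label{thm-countable}
Let $\bp\in\sP_\infty$ and $m_1,\dots,m_r>1$.
\begin{enumerate}
\item[(a)] The set $\sF_\infty(\bp)$ contains exactly one distribution $\bp^{(r)}$ of lower form. It is the unique minimizer of $H$ on $\sF_\infty(\bp)$.
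\item[(b)] Unless $\sF_\infty(\bp)=\{\bp\}$, this set contains a distribution with $H=\infty$.
\item[(c)] Along any sequence of distinct orders $m_j\to\infty$, such as $2,3,4,\dots$, we have $H(\bp^{(r)})\uparrow H(\bp)$, whether or not $H(\bp)$ is finite.
\end{enumerate}
\end{Theorem}

Theorem \ref{thm-finite} describes the joint range of GSEs one coordinate at a time. Its boundary has the structure that \cite{acevedo} found for power sums.

\begin{Corollary}\label{cor-range}
Let $2\le r\le K-2<\infty$. The map $\bH$ is a homeomorphism from $\{\bp\in\sP_K:\iota_K(\bp)\le r\}$ onto the boundary of $\bH(\sP_K)\subset\mathbb R^r$. The former set is a simplicial complex isomorphic to the boundary complex of the $r$-dimensional cyclic polytope with $K$ vertices.
\end{Corollary}

The next corollary concerns estimation. Let $\hat{\bH}$ be $\bH$ evaluated at the empirical distribution of an iid sample of size $n$ from $\bp$.

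\begin{Corollary}\label{cor-clt}
Let $\bp\in\sP_\infty$ and $m_1,\dots,m_r\ge2$. Then $\sqrt n(\hat{\bH}-\bH(\bp))\xrightarrow{d}N(0,\Sigma)$, where
$$
\Sigma_{ij}=\sum_{k:\,p_k>0}p_k\psi_i(k)\psi_j(k),\qquad
\psi_j(k)=-\frac{m_j\,p_{m_j,k}}{p_k}\left(\ln p_{m_j,k}+H_{m_j}(\bp)\right),
$$
and
$$
\operatorname{rank}\Sigma=\min\{r,\ L(\bp)-1\}.
$$
If $L(\bp)>r$, in particular if the support is infinite, then with the plug-in estimator $\hat\Sigma$,
$$
n(\hat{\bH}-\bH(\bp))^{T}\hat\Sigma^{-1}(\hat{\bH}-\bH(\bp))\xrightarrow{d}\chi^2_r .
$$
\end{Corollary}

The rank formula is the new part of Corollary \ref{cor-clt}. Normality for one order is Theorem 1 of \cite{zhangshi}. The variance printed there has the factor $m^2/p_k$ inside the square, whereas it belongs outside, so we include a short independent proof.

Finally, the rule of signs singles out Shannon's entropy.

\begin{Proposition}\label{prop-renyi}
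Let $0<\alpha<\infty$, $\alpha\ne1$, and $R_m(\bp)=(1-\alpha)^{-1}\ln\sum_kp_{m,k}^\alpha$. There are finitely supported $\bp,\bq$ with $V(\bp,\bq)=2$ such that $R_m(\bp)-R_m(\bq)$ changes sign at least four times on $(1,\infty)$.
\end{Proposition}

\section{Examples}

Consider first the Zeta distribution $p_k\propto k^{-s}$, $s>1$, which \cite{zhangshi} used in their simulations, and the geometric distribution $q_k\propto\theta^k$. The ratios $(k/(k+1))^s$ of the former increase from $2^{-s}$ to $1$, and those of the latter equal $\theta$. If $\theta\le2^{-s}$, then $V=0$ and the Zeta distribution has the larger GSE at every order. Otherwise $V=1$, and the ranking of the two distributions reverses at most once as the order grows.

Next let $\bp=(0.4,0.2,0.2,0.2)$, so that $J(\bp)=\{1,4\}$. Its index is $2$ for $K=4$ and $3$ for $K\ge5$. Hence $H_2$ and $H_3$ identify $\bp$ on four letters. On an unrestricted alphabet, the same two values are compatible with infinite Shannon's entropy. Once $H_4$ is added, they identify $\bp$ among all distributions.

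Finally, suppose that a distribution on five letters has $H_2=\ln4$. The two distributions of Theorem \ref{thm-finite} are
$$
\bp^-=\left(\tfrac14,\tfrac14,\tfrac14,\tfrac14,0\right),\qquad
\bp^+=\left(\tfrac13,\tfrac16,\tfrac16,\tfrac16,\tfrac16\right).
$$
Evaluating them at $m=1$ and $m=3$ gives the sharp bounds
$$
\ln4\le H\le\ln6-\tfrac13\ln2,\qquad \ln3\le H_3\le\ln4 .
$$

\section{Discussion}

The results make precise what is gained from GSEs of higher order. By Theorem \ref{thm-finite}, as long as the orders in use do not identify a distribution on a finite alphabet, they do not determine its GSE at any other order. Corollary \ref{cor-clt} is the statistical counterpart. The degeneracy at the uniform distribution, noted by \cite{zhangshi}, is the case $L=1$ of the rank formula.

Theorem \ref{thm-countable} shows what is kept when Shannon's entropy is replaced by GSE. Finitely many GSEs give an attained lower bound, and these bounds recover $H$ in the limit. They give no upper bound unless they already identify the distribution. When $L(\bp)>r$, minimizing the lower bound over the confidence ellipsoid of Corollary \ref{cor-clt} gives an asymptotically valid lower confidence limit for $H$ with no condition on the tail.

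Theorem \ref{thm-rule} can also be read outside statistics. If $p_k\propto e^{-E_k}$, then $H_m$ is the Gibbs entropy at inverse temperature $m$, and $-\ln\rho_k$ is the level spacing $E_{k+1}-E_k$. So the entropy curves of two systems cross no more often than their sequences of level spacings do. Equivalently, for two non-proportional sorted vectors in $(0,\infty)^K$, the ratio of their $\ell^m$ norms has at most $K-2$ critical points in $m>0$.

We have not studied the numerical stability of recovering $\bp$ from its GSEs, or the rate of convergence in Theorem \ref{thm-countable}(c). Both would matter when choosing the orders in practice.

\section{Proofs}

Primes denote derivatives in $m$, and $W$ denotes the Wronskian. We start from the classical linear rule of signs.

\begin{Lemma}[\cite{polya}, Part V, Problems 87--90]\label{lem-ps}
Let $\phi_1,\dots,\phi_d$ be real analytic on an open interval. Suppose that, for each $r\le d$, the Wronskians $W(\phi_{a_1},\dots,\phi_{a_r})$ with $a_1<\dots<a_r$ vanish nowhere and have a common sign. Then for $v\ne0$, the number of zeros of $\sum_av_a\phi_a$, counted with multiplicity, is at most the number of sign changes of $(v_1,\dots,v_d)$.
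\end{Lemma}

Let $\{w_k\}$ be any weights proportional to $\bp$. Put $F(m)=\sum_kw_k^m$ and $T_i(m)=\sum_{k\le i}p_{m,k}$. Since $\partial\ln F/\partial\ln w_k=mp_{m,k}$,
\begin{equation}\label{eq-H}
H_m=\ln F-m(\ln F)',\qquad \frac{\partial H_m}{\partial\ln w_k}=-m^2p_{m,k}'.
\end{equation}
Up to scaling, adding $\tau$ to $\ln\rho_i$ amounts to multiplying $w_1,\dots,w_i$ by $e^{-\tau}$. Hence
\begin{equation}\label{eq-rho}
\frac{\partial H_m}{\partial\ln\rho_i}=m^2T_i'(m).
\end{equation}
The plan for Theorem \ref{thm-rule} is to show that the functions \eqref{eq-rho} satisfy Lemma \ref{lem-ps}, and then to join $\bp$ to $\bq$ by a curve along which all but one of the shared GSE values stay fixed. The curve lies in a family of the following kind.

A \emph{box} of dimension $d$ in $\sP_K$ consists of numbers $0\le\underline\rho_k\le\overline\rho_k\le1$, $k\ge1$, and a partition of $S=\{k:\underline\rho_k<\overline\rho_k\}$ into nonempty sets $I_1,\dots,I_d$, each lying entirely to the left of the next. We require that
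\begin{enumerate}
\item[(i)] the sequence $\overline w_k=\prod_{i<k}\overline\rho_i$ is summable and has at most $K$ positive terms;
\item[(ii)] $\underline\rho_i>0$ whenever $i<k$ for some $k\in S$.
\end{enumerate}
For $t\in[0,1]^d$, let $\rho_k(t)=\underline\rho_k+t_a(\overline\rho_k-\underline\rho_k)$ if $k\in I_a$, and $\rho_k(t)=\underline\rho_k$ if $k\notin S$. Let $\bp(t)\in\sP_K$ be the distribution with weights $w_k(t)=\prod_{i<k}\rho_i(t)$. By (ii), $S$ lies in the support of every $\bp(t)$. Therefore distinct points $t,\tilde t$ give distinct distributions, and $V(\bp(t),\bp(\tilde t))$ is the number of sign changes of $t-\tilde t$. We call $(0,1,0,\dots)$ and $(1,0,1,\dots)$ the \emph{alternating corners}.

For a finite multiset $M$ of orders, let $\Phi_M(t)\in\mathbb R^{|M|}$ list the values $\partial_m^jH_m(\bp(t))$, where $m\in M$ and $j\ge0$ is less than the multiplicity of $m$.

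\begin{Lemma}[Wronskians]\label{lem-wronskian}
Let $\bp\in\sP_K$ have ratios in $(0,1)$ at $i_1<\dots<i_r$. Then $(-1)^{r(r-1)/2}\,W(T_{i_1}',\dots,T_{i_r}')>0$ on $\sI_K$. Moreover, the matrix $(T'_{i_a}(m_j))_{a,j\le r}$ is nonsingular for any distinct orders $m_1,\dots,m_r$.
\end{Lemma}

\begin{Lemma}[Derivatives in a box]\label{lem-box}
In any box, $\Phi_M$ is continuous on $[0,1]^d$ and continuously differentiable on $(0,1)^d$, where the derivatives in $t$ and $m$ commute. At each interior point, the functions $\phi_a(m)=\partial H_m(\bp(t))/\partial t_a$ satisfy the hypothesis of Lemma \ref{lem-ps} on $\sI_K$.
\end{Lemma}

\begin{Lemma}[Level curves]\label{lem-curve}
Let $u,u^*$ be the alternating corners of a box of dimension $d$, in either order, and let $|M|=d-1$.
\begin{enumerate}
\item[(a)] There is a continuous vector field $v$ on $(0,1)^d$ such that $d\Phi_M\,v=0$, $\|v\|_1=1$, and $v_a(u_a^*-u_a)>0$ for all $a$.
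\item[(b)] There is a continuous path $\gamma:[0,1/2]\to[0,1]^d$ with $\|\gamma(\tau)-u\|_1=\tau$ along which $\Phi_M$ is constant.
\end{enumerate}
\end{Lemma}

\begin{proof}[Proof of Lemma \ref{lem-wronskian}]
Take $w_k=p_k$. Cut the support after each of $i_1,\dots,i_r$, obtaining nonempty sets $A_0,\dots,A_r$, and put $B_a(m)=\sum_{k\in A_a}p_k^m$. These series can be differentiated termwise on $\sI_K$. Multilinearity and the Vandermonde determinant give
$$
W(B_0,\dots,B_r)=\sum_{k_0\in A_0,\dots,k_r\in A_r}\ \prod_{a}p_{k_a}^m\prod_{a<b}(\ln p_{k_b}-\ln p_{k_a}).
$$
Every difference of logarithms is negative, so this has the sign $(-1)^{r(r+1)/2}$. On the other hand, replacing the columns by their partial sums gives
$$
W(B_0,\dots,B_r)=W(FT_{i_1},\dots,FT_{i_r},F)=(-1)^rF^{r+1}W(T_{i_1}',\dots,T_{i_r}').
$$
This proves the first claim. It applies to every subset of the indices, so by Lemma \ref{lem-ps} a nontrivial combination of the $T'_{i_a}$ has at most $r-1$ zeros. The second claim follows.
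\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-box}]
By \eqref{eq-H}, $\Phi_M$ is a smooth function of finitely many sums $F^{(j)}(m)=\sum_kw_k^m\ln^jw_k$, and $F\ge w_1^m=1$. For finite $K$, each $w_k(t)$ is identically zero or positive throughout the interior, and the regularity claims are immediate. For $K=\infty$ we have $m>1$, so $x^m\ln^jx$ is continuously differentiable on $[0,1]$ and vanishes at $0$. Each $w_k(t)$ is a polynomial with nonnegative coefficients, hence convex in $t_a$, and so
$$
0\le w_k(t)\le\overline w_k,\qquad 0\le\frac{\partial w_k}{\partial t_a}\le\frac{\overline w_k}{1-t_a}.
$$
The regularity claims now follow from (i) and dominated convergence.

At an interior point, put $c_i=(\overline\rho_i-\underline\rho_i)/\rho_i(t)>0$ for $i\in S$. Then $\partial w_k/\partial t_a=w_k\sum_{i\in I_a,\,i<k}c_i$, and therefore
$$
\frac{\partial F}{\partial t_a}=m\sum_{i\in I_a}c_i\sum_{k>i}w_k^m=mF\sum_{i\in I_a}c_i(1-T_i).
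$$
If $K=\infty$, the double series is dominated for complex $m$ with $\operatorname{Re}m>1$ by $\sum_k\partial w_k/\partial t_a<\infty$. It is thus analytic and can be differentiated termwise any number of times. By \eqref{eq-H},
$$
\phi_a=m^2\sum_{i\in I_a}c_iT_i'.
$$
Consequently, for $a_1<\dots<a_r$,
$$
W(\phi_{a_1},\dots,\phi_{a_r})=m^{2r}\sum_{i_1\in I_{a_1},\dots,i_r\in I_{a_r}}c_{i_1}\cdots c_{i_r}W(T'_{i_1},\dots,T'_{i_r}).
$$
In every term $i_1<\dots<i_r$, and the ratios at these indices lie in $(0,1)$. By Lemma \ref{lem-wronskian}, every term has the sign $(-1)^{r(r-1)/2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-curve}]
(a) The matrix $d\Phi_M$ has $d-1$ rows and $d$ columns, so its kernel is nontrivial. If $v\ne0$ lies in the kernel, then $\sum_av_a\phi_a$ has at least $d-1$ zeros. By Lemmas \ref{lem-ps} and \ref{lem-box}, the entries of $v$ are nonzero and alternate in sign. The kernel is thus a line, because a plane would contain a nonzero vector with a zero entry. This line varies continuously, and the stated normalization selects $v$.

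(b) For $0<\eta<1/2$, use Peano's theorem to start an integral curve $\gamma_\eta$ of $v$ at $u+\eta(u^*-u)$. Up to time $1/2$, the distance of its $a$-th coordinate from $u_a$ stays in $[\eta,\eta+1/2]$. So the curve exists on $[0,1/2]$. It is $1$-Lipschitz, keeps $\Phi_M$ constant, and satisfies $\|\gamma_\eta(\tau)-u\|_1=\tau+\eta d$. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly as $\eta\to0$. The limit has the required properties because $\Phi_M$ is continuous on the closed cube.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-rule}]
\emph{The number of zeros.} We may assume that $V(\bp,\bq)=d-1$ is finite, and we use induction on $d\ge1$. Say $K(\bp)\le K(\bq)$. Extend the ratio sequences by $\rho_k(\bq)=0$ for $k>K(\bq)$ and $\rho_k(\bp)=\rho_k(\bq)$ for $k>K(\bp)$. Let $\underline\rho_k$ and $\overline\rho_k$ be their minimum and maximum. Split the indices where they differ into the $d$ successive groups on which \eqref{eq-diff} has constant sign.

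This is a box. Condition (ii) holds since $S$ lies in both supports. Condition (i) is clear if $K(\bq)<\infty$. Otherwise, since \eqref{eq-diff} changes sign finitely often, $\overline w_k$ is eventually proportional to $p_k$ or to $q_k$. The distributions $\bp$ and $\bq$ correspond to the alternating corners $u$ and $u^*$.

Suppose that $D$ has at least $d$ zeros. Choose a multiset $M^*$ of $d$ of them, and remove one to get $M$. Then $\Phi_{M^*}=(\Phi_M,f)$ for a real function $f$, and $\Phi_{M^*}(u)=\Phi_{M^*}(u^*)$. Consider the closed set
$$
\Gamma=\{t\in[0,1]^d:\Phi_M(t)=\Phi_M(u)\}.
$$
It meets the boundary of the cube only at $u$ and $u^*$. This is trivial for $d=1$. For $d\ge2$, any other boundary point $t\in\Gamma$ shares a coordinate with one of these corners. That corner and $t$ would give two distributions with $V\le d-2$ whose GSE difference has $d-1$ zeros, contrary to the induction hypothesis.

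It follows that the point $\gamma(1/2)\in\Gamma$ of Lemma \ref{lem-curve} is interior. Take a maximal integral curve of $v$ through it. The curve lies in $\Gamma$, has unit speed, and has strictly monotone coordinates. Hence its time interval is bounded and it has distinct limits at the two ends. By maximality these limits lie on the boundary, so they are $u$ and $u^*$. Since $f(u)=f(u^*)$, Rolle's theorem gives an interior point at which $df\,v=0$. At that point $d\Phi_{M^*}v=0$, so $\sum_av_a\phi_a$ has $d$ zeros. This contradicts Lemmas \ref{lem-ps} and \ref{lem-box}.

\emph{The sign for large $m$.} Here $V$ may be infinite. Put $w_k=p_k/p_1$ and $G=-mF'$, so that $H_m(\bp)=\ln F+G/F$. Use tildes for the same quantities formed from $\bq$. By symmetry, suppose that the first nonzero term of \eqref{eq-diff} is positive. Then for some $j$ we have $w_k=\tilde w_k$ for $k<j$ and $w_j>\tilde w_j$. As $m\to\infty$, $G\to0$ and $F$ tends to the number of weights equal to $1$, and likewise for $\bq$. If $w_j=1$, it follows that $D$ has a positive limit. If $w_j<1$, let $c\ge1$ count the $k\ge j$ with $w_k=w_j$. By dominated convergence,
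$$
F-\tilde F\sim c\,w_j^m,\qquad G-\tilde G\sim c\,m\,w_j^m\ln(1/w_j).
$$
Thus $D=(G-\tilde G)/F+O(w_j^m)$ is positive for large $m$.

\emph{Sharpness.} Take the box with $I_a=\{a\}$ and $[\underline\rho_a,\overline\rho_a]=[1/3,2/3]$ for $a\le r+1$, all later ratios being zero. Let $M$ be the given list. By Lemma \ref{lem-curve}(b), the GSE difference of $\bp(u)$ and $\bp(\gamma(1/2))$ vanishes on $M$, and this pair has $V\le r$. By the bound just proved, $V=r$ and there are no further zeros.
\end{proof}

The remaining theorems depend on the directions in which the ratios of $\bp\in\sP_K$ can move. A \emph{position} is an integer $k$ with $p_k>0$ and $k<K$. It admits the sign $+$ if $\rho_k(\bp)<1$, and the sign $-$ if $\rho_k(\bp)>0$. A \emph{chain} of $\bp$ is a finite increasing sequence of positions carrying admissible signs that alternate. If $\bq\in\sP_K$, every finite alternating subsequence of $\rho_k(\bq)-\rho_k(\bp)$ gives a chain of $\bp$.

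\begin{Lemma}[Chains]\label{lem-chains}
The supremum of the lengths of the chains of $\bp$ is $\iota_K(\bp)$. A finitely supported $\bp$ has lower form if and only if it has no chain of length $r+1$ with last sign $-$. For finite $K$, it has upper form if and only if it has no chain of length $r+1$ with last sign $+$.
\end{Lemma}

\begin{Lemma}[Comparison within $\sF_K(\bp)$]\label{lem-move}
Let $\bp\in\sP_K$ and $\epsilon=\pm1$, and let $m$ range over $\sI_K\setminus\{m_1,\dots,m_r\}$.
\begin{enumerate}
\item[(a)] Suppose that $\bp$ has a chain of length $r+1$ with last sign $\epsilon$. Then a path in $\sF_K(\bp)$ joins $\bp$ to some $\bq$ that has at least $r+1$ ratios in $(0,1)$ and satisfies $\epsilon\,\omega(m)(H_m(\bq)-H_m(\bp))>0$ for all $m$.
\item[(b)] Suppose that it has no such chain. Then $\epsilon\,\omega(m)(H_m(\bq)-H_m(\bp))<0$ for all $m$ and all $\bq\ne\bp$ in $\sF_K(\bp)$.
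\end{enumerate}
\end{Lemma}

\begin{Lemma}[Changing the tail]\label{lem-tail}
If $\bp\in\sP_\infty$ has at least $r$ ratios in $(0,1)$, then $\sF_\infty(\bp)$ contains a finitely supported distribution and a distribution with $H=\infty$.
\end{Lemma}

\begin{proof}[Proof of Lemma \ref{lem-chains}]
Write $J=J(\bp)$. Positions outside $J$ admit only $-$. The position $K(\bp)$, present when $K(\bp)<K$, admits only $+$. All other positions admit both signs. If $J$ is infinite, there are chains of every length. If $J=\{1,\dots,K(\bp)\}$ is finite, all $\min\{K(\bp),K-1\}$ positions form a chain, as the formula asserts.

In the remaining case, the longest chain is one longer than the largest number of sign changes obtainable by giving each position an admissible sign. The runs of $J$ are separated by forced minus signs, so they can be treated separately. A run of length $\ell$ other than the last contributes $\ell$ changes if it contains $1$, and $2\lceil\ell/2\rceil$ otherwise. The last run contributes $\ell-1$ changes if it contains $K$, and $2\lceil\ell/2\rceil-1$ otherwise. The longest chain therefore has length $L(\bp)+o_K(\bp)$. This is at most the number of positions, and so at most $K-1$.

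For the forms, consider any finite nonincreasing vector $y=(y_1,\dots,y_N)$. Let every $k<N$ admit $-$, and let it admit $+$ when $y_k>y_{k+1}$. Write $A_d(y)$ for the statement that there is no chain of length $d$ ending in $-$, and $B_d(y)$ for the same statement with $+$. Then $A_1(y)$ says that $N\le1$, and $B_1(y)$ says that $y$ is constant. The last member of a chain can always be moved to the last position admitting its sign. Hence, for $d\ge2$,
\begin{align*}
A_d(y)&\iff B_{d-1}(y\text{ without its last entry}),\\
B_d(y)&\iff A_{d-1}(y\text{ without its maximal final constant group}).
\end{align*}
Both kinds of cutting pass to initial segments of a vector. So by induction $A_{r+1}$ and $B_{r+1}$ are equivalent to the existence of the cuttings in the lower and upper forms. Apply the former to the positive entries of $\bp$, and the latter to $(p_1,\dots,p_K)$. In each case the chains of $y$ with the relevant last sign are exactly those of $\bp$.
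\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-move}]
Let $\bq\ne\bp$ lie in $\sF_K(\bp)$. Theorem \ref{thm-rule} gives $V(\bq,\bp)\ge r$. Suppose that equality holds, and let $\delta$ be the sign of the last group of nonzero differences $\rho_k(\bq)-\rho_k(\bp)$. Then $H_m(\bq)-H_m(\bp)$ has only the simple zeros $m_1,\dots,m_r$, and it has the sign $(-1)^r\delta$ for large $m$. Therefore
\begin{equation}\label{eq-sign}
\delta\,\omega(m)\,(H_m(\bq)-H_m(\bp))>0\qquad\text{for }m\notin\{m_1,\dots,m_r\}.
\end{equation}

(a) Let the chain be $k_1<\dots<k_{r+1}$. Form a box with $I_a=\{k_a\}$ by letting $\rho_{k_a}$ vary over a short interval that starts at $\rho_{k_a}(\bp)$ and extends in the direction of its sign. Keep the other ratios fixed, with those beyond $K(\bp)$ equal to zero. This is a box in $\sP_K$, and $\bp$ is an alternating corner. Apply Lemma \ref{lem-curve}(b) with $M=\{m_1,\dots,m_r\}$, and put $\bq=\bp(\gamma(1/2))$. Since $V(\bq,\bp)\ge r$, all $r+1$ coordinates have moved. So $\gamma(1/2)$ is interior, and \eqref{eq-sign} holds with $\delta=\epsilon$.

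(b) If $V(\bq,\bp)>r$, then $\bp$ has a chain of length $r+2$, and hence chains of length $r+1$ with both last signs. So $V(\bq,\bp)=r$ and $\delta=-\epsilon$, and \eqref{eq-sign} gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-tail}]
Let the ratios at $i_1<\dots<i_r$ lie in $(0,1)$, and put $N=i_r+1$. We perturb the weights $w_k=p_k$, and sort and normalize afterwards. By \eqref{eq-H}, $\bH$ is a smooth function of $(w_1,\dots,w_N)\in(0,\infty)^N$ and of the $2r$ tail sums
$$
\sum_{k>N}w_k^{m_j},\qquad\sum_{k>N}w_k^{m_j}\ln w_k\qquad(j\le r).
$$
Its derivative in $(w_1,\dots,w_N)$ has rank $r$ by \eqref{eq-rho} and Lemma \ref{lem-wronskian}. By the implicit function theorem, any sufficiently small change of the tail sums can be compensated by a change of $w_1,\dots,w_N$.

Deleting all letters beyond a large index is such a change, and it gives finite support. Adding new letters with weights $\eta/(k\ln^2k)$, $k\ge2$, is another when $\eta>0$ is small. These weights are summable, and they make $H$ infinite because $\sum_k1/(k\ln k)$ diverges.
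\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-id}]
If $\bq\ne\bp$ lies in $\sF_K(\bp)$, then $V(\bq,\bp)\ge r$, so $\bp$ has a chain of length $r+1$. Conversely, such a chain gives such a $\bq$ by Lemma \ref{lem-move}(a). By Lemma \ref{lem-chains}, the chain exists exactly when $r<\iota_K(\bp)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-finite}]
Each $H_m$ is continuous on the compact set $\sP_K$, so every connected component of $\sF_K(\bp)$ is compact. Fix a component and an order $m_0\notin\{m_1,\dots,m_r\}$. Let $\bp^-$ minimize $\omega(m_0)H_{m_0}$ on this component. By Lemma \ref{lem-move}(a), $\bp^-$ has no chain of length $r+1$ with last sign $-$, so it has lower form.

By Lemma \ref{lem-move}(b), any member of $\sF_K(\bp)$ of lower form is the unique minimizer of $\omega(m)H_m$ on all of $\sF_K(\bp)$, for every $m\notin\{m_1,\dots,m_r\}$. So there is only one such member. Since every component contains one, $\sF_K(\bp)$ is connected. Maximizing instead gives $\bp^+$, and connectedness gives all the intermediate values.
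\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-countable}]
(a) The set $\sF_\infty(\bp)$ has a finitely supported member. Indeed, either $\bp$ is one, or $\bp$ has infinitely many ratios in $(0,1)$ and Lemma \ref{lem-tail} applies. Theorem \ref{thm-finite} then gives a member $\bp^{(r)}$ of lower form, which is unique by Lemma \ref{lem-move}(b).

Let $\bq$ be another member. If $\bq$ has finite support, then $H(\bq)>H(\bp^{(r)})$ by Theorem \ref{thm-finite}, since $\omega(1)>0$. Suppose that $\bq$ has infinite support. We may assume $H(\bq)<\infty$. Choose $1<m_0<\min_{j\ge1}m_j$, and let $\tilde\bq$ be the distribution of lower form, for $r+1$ orders, that matches $\bq$ at $m_0,m_1,\dots,m_r$. Lemma \ref{lem-move}(b) gives
$$
H_{m_0}(\tilde\bq)=H_{m_0}(\bq)>H_{m_0}(\bp^{(r)}),\qquad H_m(\bq)>H_m(\tilde\bq)\quad(1<m<m_0).
$$
The first relation shows that $\tilde\bq\ne\bp^{(r)}$. Letting $m\downarrow1$ in the second, by dominated convergence, we get $H(\bq)\ge H(\tilde\bq)>H(\bp^{(r)})$.

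(b) If $\sF_\infty(\bp)\ne\{\bp\}$, then $\bp$ has a chain of length $r+1$. Apply Lemma \ref{lem-tail} to the distribution given by Lemma \ref{lem-move}(a).

(c) By (a), $H(\bp^{(r)})$ is nondecreasing, with a limit $h\le H(\bp)$. We may assume $h<\infty$. Since $p_k^{(r)}\le1/k$, we have $\sum_{k>N}p^{(r)}_k\le h/\ln N$ for $N\ge2$. So a subsequence converges in $\ell^1$ to some $\bq\in\sP_\infty$. For $m>1$ the functions $x^m$ and $x^m\ln x$ are Lipschitz on $[0,1]$, and hence $H_m$ is continuous in $\ell^1$. Thus $H_{m_j}(\bq)=H_{m_j}(\bp)$ for every $j$. The statement on large $m$ in Theorem \ref{thm-rule} forces $\bq=\bp$. Fatou's lemma now gives $H(\bp)\le h$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-range}]
The set $\sP_K$ is a simplex whose $k$-th vertex is the uniform distribution on $k$ letters. The barycentric coordinates of $\bp$ are $k(p_k-p_{k+1})$, and their support is $J(\bp)$. By \cite{shephard}, a set $J\subset\{1,\dots,K\}$ spans a proper face of the $r$-dimensional cyclic polytope exactly when $|J|$ plus the number of its odd runs avoiding $1$ and $K$ is at most $r$. Since $r<K-1$, this proves the second assertion. The complex is compact, and $\bH$ is injective on it by Theorem \ref{thm-id}. It remains to identify its image.

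If $\iota_K(\bp)>r$, then by Lemma \ref{lem-move}(a) some member of $\sF_K(\bp)$ has $r$ ratios in $(0,1)$. The Jacobian of $\bH$ in these ratios is nonsingular by \eqref{eq-rho} and Lemma \ref{lem-wronskian}. So $\bH(\bp)$ is an interior point of the range.

Let $\iota_K(\bp)\le r$, and suppose that $\bp$ has chains $(k_i)$ and $(\tilde k_i)$ of length $r$ with opposite last signs. If they differ, say $k_i<\tilde k_i$, then $k_1,\dots,k_i,\tilde k_i,\dots,\tilde k_r$ is a chain of length $r+1$. If they coincide, their $r$ positions admit both signs. There is then a further position: either $K(\bp)<K$ is one, or there are $K-1>r$ positions. Inserting it again gives a chain of length $r+1$. Both cases contradict $\iota_K(\bp)\le r$. So Lemma \ref{lem-move}(b) applies with the orders $m_1,\dots,m_{r-1}$. It shows that $H_{m_r}(\bp)$ is extreme given the other coordinates, and $\bH(\bp)$ is a boundary point.
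\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-clt}]
Let $\hat p_k$ be the sample proportion of letter $k$, and put $h_k=\hat p_k-p_k$. Then $\sum_k|h_k|\le2$ and $E\sum_kh_k^2\le1/n$. Let $g(x)$ be $x^m$ or $x^m\ln x$, with $m\ge2$. Its derivative $\dot g$ is bounded and H\"older continuous with exponent $3/4$ on $[0,1]$. By H\"older's inequality,
\begin{align*}
\sum_k|g(\hat p_k)-g(p_k)-\dot g(p_k)h_k|&\le C\sum_k|h_k|^{7/4}\\
&\le 2^{1/4}C\Big(\sum_kh_k^2\Big)^{3/4}=O_P(n^{-3/4}).
\end{align*}
The linear term $\sum_k\dot g(p_k)h_k$ is an average of bounded centered iid variables. The multivariate central limit theorem and the delta method, applied to \eqref{eq-H}, now give the normal limit. Here $\partial H_{m_j}/\partial p_k=\psi_j(k)$ and $\sum_kp_k\psi_j(k)=0$.

The rank of $\Sigma$ is the dimension of the span of $\psi_1,\dots,\psi_r$. These are centered functions of the value $p_k$, so the rank is at most $\min\{r,L(\bp)-1\}$. Conversely, by \eqref{eq-H},
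$$
\sum_{k\le i}p_k\psi_j(k)=-m_j^2\,T_i'(m_j),
$$
and exactly $L(\bp)-1$ indices $i$ have $\rho_i(\bp)\in(0,1)$. Lemma \ref{lem-wronskian} gives the matching lower bound.

Finally, $\Sigma$ is a continuous function of finitely many sums $\sum_kp_k^s\ln^lp_k$ with $s\ge2$. These are continuous in $\ell^1$, so $\hat\Sigma$ is consistent. The chi-square limit follows from Slutsky's theorem.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-renyi}]
Since $R_m=(\ln F(\alpha m)-\alpha\ln F(m))/(1-\alpha)$,
\begin{equation}\label{eq-renyi}
\frac{\partial R_m}{\partial\ln\rho_i}=\frac{\alpha m}{\alpha-1}\left(T_i(\alpha m)-T_i(m)\right).
\end{equation}
Choose $s_1>s_2>s_3>\max\{1,\alpha\}$ with $s_1/s_3<\max\{\alpha,1/\alpha\}$. Let $\bq$ consist of groups $a=0,1,2,3$, where group $a$ has $\lceil N^{s_1+\dots+s_a}\rceil$ letters of weight $N^{-a}$. For $a=1,2,3$, let $i_a$ be the last letter of group $a-1$. At order $m$, the mass of group $a$ divided by that of group $a-1$ is asymptotic to $N^{s_a-m}$ as $N\to\infty$. Hence $T_{i_a}(m)\to1[m>s_a]$ for $m\notin\{s_1,s_2,s_3\}$.

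Obtain $\bp$ from $\bq$ by adding $\tau v_a$ to $\ln\rho_{i_a}$, where $(v_1,v_2,v_3)=(2,-3,2)$ and $\tau>0$ is small. Then $V(\bp,\bq)=2$. Suppose that neither $m$ nor $\alpha m$ is one of the $s_a$. By \eqref{eq-renyi}, as $N\to\infty$, the derivative of $R_m(\bp)$ at $\tau=0$ tends to
$$
\frac{\alpha m}{|\alpha-1|}\sum_{a:\ s_a\text{ between }m\text{ and }\alpha m}v_a .
$$
As $m$ increases through $(1,\infty)$, the set of indices in this sum passes through $\{3\}$, $\{2,3\}$, $\{1,2,3\}$, $\{1,2\}$ and $\{1\}$. The corresponding sums are $2,-1,1,-1,2$. Fix one order for each of the five sets, take $N$ large, and then take $\tau$ small. The difference $R_m(\bp)-R_m(\bq)$ alternates in sign at these five orders.
\end{proof}

\end{document}
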